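# How Many Inflection Points Can an Error Rate Have?

Claude

*Autonomous unpublished manuscript*

*Abstract*— Error rates of the maximum-likelihood detector in the AWGN channel are known to have an odd or an even number of inflection points, depending on the setting. We study the number itself. In dimensions 1 and 2, every pairwise probability of error has at most one inflection point in the SNR. In dimension 3 there is no bound: up to a positive factor, the second derivative of a pairwise or symbol error rate can approximate any continuous function on a compact SNR interval. For the bit error rate, with a suitable bit mapping, this already happens in dimension 1. The critical dimensions are also found when noise power is the variable. Finally, if a decision region in dimension $n$ is symmetric about its signal point, as in a lattice, its symbol error rate has $O(n)$ inflection points in noise power, however many neighbors the point has. This order is attained by symmetric regions.

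## I. INTRODUCTION

When an error rate is not convex, the difficulty of optimizing it depends on how often its curvature changes sign. If the curve is convex and then concave in noise power, the best jammer is an on-off one, as in binary detection [4]. If it has one inflection point in the SNR, then the error rate plus a linear cost of power has at most one interior local minimum. Each further pair of inflection points allows one more.

Loyka, Gagnon and Kostina [1]–[3] located the inflection points of the symbol error rate (SER) and the pairwise probability of error (PEP) for arbitrary constellations. They also found the parity of their number, by comparing the curvature at low and high SNR. This comparison cannot distinguish one inflection point from a thousand. Rajan and Tepedelenlioglu [5] showed that the SER is completely monotone in dimensions 1 and 2. At the other extreme, Hoffmann-Jørgensen, Shepp and Dudley [6] showed that the density of a Gaussian seminorm in infinite dimensions can have infinitely many local maxima. We are not aware of an earlier count for general decision regions in a given finite dimension.

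We determine, for the SER, PEP and bit error rate (BER), in both SNR and noise power, exactly in which dimensions the number of inflection points is bounded independently of the constellation. In particular, the odd number in [1, Theorem 3(b)] is always one. In every unbounded case, the second derivative can take an essentially arbitrary shape.

We then consider centrally symmetric decision regions. In the SNR, the number remains unbounded in dimension 3. In noise power, its maximum is of exact order $n$. The upper bound uses complex-analytic zero counting, which Dytso et al. [7] applied to Gaussian mixtures with means in a bounded interval; see [8] for a matching construction in that setting. Here no bounded interval is available, since a region can be arbitrarily elongated. Gaussian inequalities for convex sets take its place.

## II. SYSTEM MODEL

The channel is $\mathbf y=\mathbf s+\boldsymbol\xi$, where $\mathbf s$ is one of $M\ge2$ equiprobable points $\mathbf s_i\in\mathbb R^n$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\nu\mathbf I)$. We call $\nu$ the noise power and $\gamma=1/\nu$ the SNR, and put $r=\sqrt\gamma$. The constellation energy is not normalized, since normalizing only rescales $\gamma$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $Q$.

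The maximum-likelihood detector decides for $\mathbf s_j$ on its Voronoi region $\Omega_j$. As in [1], the PEP is

$$P_{ij}=\Pr[\mathbf s_i+\boldsymbol\xi\in\Omega_j],\qquad i\ne j.$$

The conditional SER, average SER and BER are

$$P_{ei}=\sum_{j\ne i}P_{ij},\qquad P_e=\frac1M\sum_iP_{ei},\qquad \mathrm{BER}=\frac{1}{M\log_2M}\sum_{i\neq j}h_{ij}P_{ij},$$

where $h_{ij}$ is the Hamming distance between labels. Write $P_{ci}=1-P_{ei}$ and $P_c=1-P_e$. These functions are analytic for $\gamma>0$. An *inflection point* is a point where the second derivative changes sign. We call $\Omega_i$ *symmetric* if it is centrally symmetric about $\mathbf s_i$.

Any polyhedron $\{\mathbf x:\mathbf a_j^T\mathbf x\le b_j\ \forall j\}$ with $|\mathbf a_j|=1$ and $b_j>0$ is a decision region. It is the region of $\mathbf 0$ in the constellation

$$\{\mathbf 0\}\cup\{2b_j\mathbf a_j\}_j. \tag{1}$$

Embedding a constellation in a larger space preserves its error rates, so every example below also exists in all higher dimensions.

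## III. PARITY OF THE NUMBER OF INFLECTION POINTS

We first collect the known facts against which our results should be compared.

**Theorem 1 ([1]–[3]):**

- For $n\le2$, $P_{ei}$ and $P_e$ are convex in $\gamma$.
- If $\Omega_i$ is bounded, $P_{ei}$ has an odd number of inflection points in $\nu$, and also in $\gamma$ when $n\ge3$.
- If $\Omega_j$ is bounded, the number of inflection points of $P_{ij}$ in $\gamma$ is odd for $n\le2$ and even for $n\ge3$. In $\nu$ it is even.

The following notion will express that nothing more can be said about the curvature on a compact interval.

**Definition:** A family of error rates is *universal in the SNR* if, for every compact interval $J\subset(0,\infty)$, every continuous $g$ on $J$ and every $\eta>0$, there are a member $P$ and a constant $\alpha>0$ such that

$$|\alpha P''(\gamma)-g(\gamma)|<\eta\quad\text{on }J.$$

Universality in noise power is defined in the same way, with $\nu$ in place of $\gamma$.

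Members of a universal family have arbitrarily many inflection points, arbitrarily close to prescribed positions. The constant $\alpha$ may be large, so the definition concerns the shape of the curvature and not its size.

## IV. INFLECTION POINTS IN THE SNR

The PEP of a planar constellation need not be convex, but it can fail in only one way.

**Theorem 2:** For any constellation with $n\le2$, each derivative $d^kP_{ij}/d\gamma^k$, $k\ge1$, has at most one zero. The PEP is either convex at all SNR, or concave below a single inflection point and convex above it. The second case holds whenever $\Omega_j$ is bounded.

**Proof:** See Appendix.

The reason is geometric. As a circle centered at the transmitted point expands, the fraction of it that lies in another decision region never increases again once it has started to decrease. One more dimension, or a sum over pairs, changes the picture completely.

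**Theorem 3:** The following families are universal in the SNR:

a) the conditional SER $P_{ei}$ and the PEP $P_{ji}$ for $n=3$, even with $\Omega_i$ bounded and symmetric;

b) the average SER for $n=3$;

c) the BER for $n=1$, with arbitrary bit mappings allowed.

In (a), any prescribed signs of the second derivative at $k$ given SNR values can be obtained with $M\le4k+5$.

**Proof:** See Appendix.

The regions in (a) are thin needles. The probability of a thin cylinder in $\mathbb R^3$ is almost proportional to $\gamma$, so a slight tapering determines the curvature. Since $P_{ci}'(\gamma)$ is the density of the squared norm, with unit ball $\Omega_i-\mathbf s_i$, of a standard Gaussian vector, such a density can have arbitrarily many modes in dimension 3.

**Corollary 3.1:** For every $k$, there are a three-dimensional constellation and a price $\lambda>0$ such that $P_e(\gamma)+\lambda\gamma$ has at least $k$ local minima.

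**Proof:** Apply Theorem 3(b) with $g=\cos\gamma$, $J=[2\pi,2\pi(k+2)]$ and $\eta<1/|J|$. Put $\lambda=-P_e'(2\pi)>0$. Then $\alpha(P_e'+\lambda)$ differs from $\sin\gamma$ by less than 1 on $J$, so it passes from negative to positive at least $k$ times. Q.E.D.

## V. INFLECTION POINTS IN NOISE POWER

For a jammer, the relevant variable is $\nu$. Here universality sets in earlier.

**Theorem 4:**

a) For $n=1$, $P_{ei}$ has at most three inflection points in noise power and $P_{ij}$ has at most two. Both bounds are attained.

b) For $n=2$, the conditional SER and the PEP are universal in noise power.

c) For $n=1$, the average SER and the BER are universal in noise power.

**Proof:** See Appendix.

The regions in (b) are close to half-planes, with the signal point near the boundary. They are far from symmetric, which raises the next question.

## VI. DOES SYMMETRY HELP?

Theorem 3(a) shows that it does not help in the SNR. In noise power it gives a bound that depends on the dimension alone.

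**Theorem 5:** There are absolute constants $c,C>0$ such that, for every $n$:

a) if $\Omega_i\subset\mathbb R^n$ is symmetric, $P_{ei}$ has at most $Cn$ inflection points in noise power;

b) for some constellation in $\mathbb R^n$ with a symmetric region $\Omega_i$, it has at least $cn$.

**Proof:** See Appendix.

Part (a) uses only the convexity and symmetry of the region. All Voronoi regions of a lattice are symmetric and congruent, which gives the following.

**Corollary 5.1:** The SER of any infinite lattice in $\mathbb R^n$ has at most $Cn$ inflection points in noise power.

This holds although a lattice region can have exponentially many facets. We do not know whether lattices themselves attain the order $n$.

The table gives the largest possible number of inflection points. Every entry $\infty$ is a universal family.

| Error rate | In the SNR | In noise power |
|---|---|---|
| PEP | 1 for $n\le2$; $\infty$ for $n\ge3$ | 2 for $n=1$; $\infty$ for $n\ge2$ |
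| Conditional SER | 0 for $n\le2$; $\infty$ for $n\ge3$ | 3 for $n=1$; $\infty$ for $n\ge2$ |
| Conditional SER, symmetric region | 0 for $n\le2$; $\infty$ for $n\ge3$ | $\Theta(n)$ |
| Average SER | 0 for $n\le2$; $\infty$ for $n\ge3$ | $\infty$ |
| BER | $\infty$ | $\infty$ |

## VII. REFERENCES

[1] S. Loyka, F. Gagnon, V. Kostina, "Error rates of capacity-achieving codes are convex," *IEEE ISIT*, 2010, arXiv:1004.2683.

[2] S. Loyka, V. Kostina, F. Gagnon, "Error rates of the maximum-likelihood detector for arbitrary constellations: convex/concave behavior and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] S. Loyka, V. Kostina, F. Gagnon, "On convexity of error rates in digital communications," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[4] M. Azizoglu, "Convexity properties in binary detection problems," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] A. Rajan, C. Tepedelenlioglu, "A new representation for the symbol error rate," arXiv:1206.3189.

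[6] J. Hoffmann-Jørgensen, L. A. Shepp, R. M. Dudley, "On the lower tail of Gaussian seminorms," *Ann. Probab.*, vol. 7, 1979.

[7] A. Dytso, S. Yagli, H. V. Poor, S. Shamai, "The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[8] N. Kashyap, M. Krishnapur, "How many modes can a mixture of Gaussians with uniformly bounded means have?" *Inf. Inference*, vol. 11, 2022.

[9] D. Cordero-Erausquin, M. Fradelizi, B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *J. Funct. Anal.*, vol. 214, 2004.

[10] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, 1983.

[11] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

## VIII. APPENDIX

**Lemma 1:** Let $K\subset\mathbb R^2$ be a closed convex polygon with nonempty interior, possibly unbounded, with $\mathbf 0\notin K$. Let $\omega(\rho)$ be the angular measure of $K\cap\{|\mathbf x|=\rho\}$. Then $\omega$ is nondecreasing up to some $\rho_0\le\infty$ and nonincreasing afterwards.

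**Proof:** Intersecting $K$ with $[-L,L]^2$ leaves $\omega$ unchanged on $[0,L]$, so we may assume that $K$ is bounded. Let $\mathbf x_0$ be its point nearest to the origin, and $d=|\mathbf x_0|$. Each edge lies on a line $\mathbf a^T\mathbf x=b$, where $\mathbf a$ is the outer unit normal. Call $b$ the *offset* of the edge.

The edge's half-plane excludes the directions within $\arccos(b/\rho)$ of $\mathbf a$. Hence $\omega$ is continuous and, except at finitely many $\rho$,

$$\omega'(\rho)=-\frac1\rho\sum\frac{b}{\sqrt{\rho^2-b^2}}, \tag{2}$$

where the sum is over the crossings of the circle with $\partial K$. The summand is odd and increasing in $b$. We use three facts.

(i) *Every offset is at least $-d$.* Indeed, $b\ge\mathbf a^T\mathbf x_0$.

(ii) *Offsets do not decrease along a boundary arc on which $|\mathbf x|$ increases.* At a vertex $\mathbf x$ of such an arc, let the unit tangent turn from $\mathbf e$ to $\mathbf e'$ through the angle $\theta\in(0,\pi)$. Then $\mathbf a'-\mathbf a=\tan(\theta/2)(\mathbf e+\mathbf e')$, so $b'-b=\tan(\theta/2)\,\mathbf x^T(\mathbf e+\mathbf e')\ge0$.

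(iii) *A local minimum $\mathbf x\neq\mathbf x_0$ of the distance on $\partial K$ lies inside an edge of offset at least $d$.* If it were a vertex, both edge directions leaving it would have nonnegative inner product with $\mathbf x$, and convexity would give $\mathbf x=\mathbf x_0$. So it lies inside an edge and $\mathbf x=b\mathbf a$. A negative $b$ would again give $\mathbf x=\mathbf x_0$. Thus $b=|\mathbf x|\ge d$.

Follow $\partial K$ from $\mathbf x_0$ in both directions, up to the first local maximum of the distance. Call these arcs $A_+$ and $A_-$, and call the remaining arc $B$. Let $\rho_*$ be the least distance on $B$, or the greatest distance on $K$ if $B$ is empty.

For $d<\rho<\rho_*$ there are exactly two crossings, one on each of $A_\pm$. The sum in (2) has the sign of $b_++b_-$, which is nondecreasing in $\rho$ by (ii).

For $\rho>\rho_*$, every crossing on $B$ has offset at least $d$, by (ii) and (iii). If the circle crosses $A_+$, then the endpoint of $A_+$ is outside the circle. So there is a crossing on $B$ between that endpoint and a fixed nearest point of $B$. The same holds for $A_-$, with a different crossing on $B$. By (i), each matched pair contributes a nonnegative amount to the sum in (2), and so does each unmatched crossing. Hence $\omega'\le0$ for $\rho>\rho_*$. Q.E.D.

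**Proof of Theorem 2:** By embedding, we may take $n=2$. Apply Lemma 1 to $K=\Omega_j-\mathbf s_i$. Polar coordinates and integration by parts give

$$P_{ij}(\gamma)=\frac1{2\pi}\int_0^\infty e^{-\gamma\rho^2/2}\,d\omega(\rho).$$

If $\rho_0=\infty$, no derivative vanishes and $P_{ij}''>0$. Otherwise,

$$2\pi(-2)^ke^{\gamma\rho_0^2/2}P_{ij}^{(k)}(\gamma)=\int_0^\infty\rho^{2k}e^{\gamma(\rho_0^2-\rho^2)/2}\,d\omega(\rho).$$

The measure $d\omega$ is nonzero, has no atoms and has the sign of $\rho_0-\rho$. So the right side is strictly increasing in $\gamma$, and it is positive for large $\gamma$. This gives the first two assertions. If the original region $\Omega_j$ is bounded, the PEP is positive and tends to zero at both ends of the SNR axis, so it is not convex throughout. Q.E.D.

**Lemma 2:** Let $\kappa\not\equiv0$ be continuous on $(0,\infty)$. Suppose that $\hat\kappa(q)=\int_0^\infty x^{q-1}\kappa(x)\,dx$ converges absolutely for all real $q$ near $q_0$, and that $\hat\kappa(q_0)=0$. Then, for every compact set $J\subset(0,\infty)$, the finite sums $\sum_jc_j\kappa(b_jr)$ with $b_j,c_j>0$ are dense in $C(J)$.

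**Proof:** Otherwise, the Hahn–Banach theorem gives a nonzero signed measure $\lambda$ on $J$ with $L(b)=\int\kappa(br)\,d\lambda(r)\ge0$ for all $b>0$. By Fubini's theorem,

$$\int_0^\infty b^{q-1}L(b)\,db=\hat\kappa(q)\int r^{-q}\,d\lambda(r).$$

Taking $q=q_0$ shows that $L\equiv0$. Since $\hat\kappa$ is analytic and not identically zero, the entire function $\int r^{-q}d\lambda$ vanishes identically. Thus $\lambda$ annihilates all polynomials, a contradiction. Q.E.D.

**Proof of Theorems 3 and 4:** Define

$$\mathcal S=4\gamma^2\partial_\gamma^2=r^2\partial_r^2-r\partial_r,\qquad \mathcal D=4\nu^2\partial_\nu^2=r^2\partial_r^2+3r\partial_r.$$

Both operators commute with rescaling of $r$, and

$$\mathcal S(r^2E)=r^2\,\mathcal DE. \tag{3}$$

Universality amounts to the density in $C(J)$ of the positive multiples of $\mathcal SP$ or $\mathcal DP$, as functions of $r$. An overall minus sign does not affect density.

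Let $Z$ be standard normal and $T(r)=\mathbb E(Z-r)_+=\varphi(r)-rQ(r)$. Differentiation gives

$$\mathcal DQ=r(r^2-3)\varphi,\qquad \mathcal DT=r(r\varphi-3Q),\qquad \mathcal S(rT)=r(r^2-1)\varphi. \tag{4}$$

The first two kernels satisfy Lemma 2 with $q_0=2$, because $r\mathcal DE=(r^3E')'$. The third satisfies it with $q_0=0$.

In what follows, $\psi(x)=\sum_jc_j(|x|-b_j)_+$ with $b_j,c_j>0$. This function is even and convex. All limits hold uniformly on compact $r$-intervals together with two derivatives, by dominated convergence in the Gaussian integrals.

(i) *Theorem 4(a).* For a bounded interval, $P_{ei}=Q(ar)+Q(br)$ with $0<a\le b$, and $P_{ij}=Q(ar)-Q(br)$ with $0<a<b$. By (4), the second derivative in $\nu$ has the sign of

$$a(a^2\gamma-3)e^{-a^2\gamma/2}\pm b(b^2\gamma-3)e^{-b^2\gamma/2}.$$

For a half-line, or if $a=b$, there is one zero. Otherwise, multiply by $e^{a^2\gamma/2}$ and differentiate twice. The result has at most one zero, so Rolle's theorem allows at most three for the original expression.

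With the plus sign and $b/a$ large, the signs at $\gamma=0,\ 4/b^2,\ 1/a^2,\ 4/a^2$ alternate, so three is attained. With the minus sign, the expression is positive for small and large $\gamma$, so there are at most two sign changes. Two are attained because $P_{ij}$ vanishes at both ends.

(ii) *Theorem 4(c).* Place a power-of-two number of pairs of points on a line, a fraction $c_j$ of them with internal distance $2b_j$. Label each point by the index of its pair and one more bit. As the pairs move apart, both $P_e$ and $(\log_2M)\mathrm{BER}$ tend to $\sum_jc_jQ(b_jr)$. Up to a common factor, dyadic fractions approximate any positive weights. Lemma 2 for $\mathcal DQ$ gives the result.

(iii) *Theorem 3(b).* Take the product of a constellation from (ii), with probability of correct decision $P_c^{(1)}$, and an $L\times L$ square grid of spacing $2\varepsilon$. Then

$$P_c=P_c^{(1)}\big(1-2(1-1/L)Q(\varepsilon r)\big)^2.$$

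Let $L\to\infty$ and then $\varepsilon\to0$. We obtain $\pi P_c/(2\varepsilon^2)\to r^2P_c^{(1)}$. The result follows from (3) and (ii).

(iv) *Theorem 4(b).* Realize $K=\{x_1\le\delta^2-\delta\psi(x_2)\}$ by (1). The constellation contains $\mathbf 0$ and $(2\delta^2,0)$. When these points are sent, the probabilities of landing in $K$ are

$$P_\pm=\mathbb E\,\Phi\big(r\delta(\pm\delta-\psi(Z/r))\big).$$

Here $P_+$ is a conditional probability of correct decision and $P_-$ is a PEP. As $\delta\to0$,

$$\frac{P_\pm-1/2}{\delta}\to-2\varphi(0)\sum_jc_jT(b_jr).$$

Apply Lemma 2 for $\mathcal DT$.

(v) *Theorem 3(a).* Realize by (1) the bounded symmetric region

$$K=\{|x_1|\le\varepsilon,\ \ |x_2|\le\varepsilon(1-\delta\psi(x_3))\}.$$

Let $P$ be the probability of landing in $K$ when either $\mathbf 0$ or its neighbor $(2\varepsilon,0,0)$ is sent. In both cases, as $\varepsilon\to0$,

$$\frac{\pi P}{2\varepsilon^2}\to r^2\,\mathbb E(1-\delta\psi(Z/r))_+=r^2-\delta r^2\,\mathbb E\min\{\psi(Z/r),1/\delta\}.$$

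Now $\mathcal S(r^2)=0$ and $r^2\,\mathbb E\psi(Z/r)=2\sum_j(c_j/b_j)\,b_jr\,T(b_jr)$. Apply $\mathcal S$, divide by $\delta$ and let $\delta\to0$. Lemma 2 for $\mathcal S(rT)$ gives universality.

If $J$ consists of $k$ points, the dense convex cone in Lemma 2 is all of $\mathbb R^k$. By Carathéodory's theorem, any sign vector is represented with at most $k$ terms. Then $\psi$ has at most $2k+1$ affine pieces, $K$ has at most $4k+4$ facets, and $M\le4k+5$.

(vi) *Theorem 3(c).* Label the points $1,\dots,8$ in two ways:

$$\begin{aligned}A&:\ 000,\ 001,\ 011,\ 010,\ 110,\ 111,\ 101,\ 100;\\ B&:\ 000,\ 101,\ 111,\ 110,\ 010,\ 011,\ 001,\ 100.\end{aligned}$$

For either labeling,

$$E(r)=\sum_{i\ne j}h_{ij}P_{ij}=\sum_i\Big[h_{i1}+\sum_{t=1}^7(h_{i,t+1}-h_{it})\,Q\big(r(t+\tfrac12-i)\big)\Big].$$

Since $\sum_ih_{it}=12$ for every $t$, we have $E'(0)=\varphi(0)\sum_ii\,(h_{i8}-h_{i1})$. This equals $-16\varphi(0)$ for $A$ and $2\varphi(0)$ for $B$.

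The kernel $\kappa=\mathcal SE$ has Gaussian decay, and $\kappa(r)=-E'(0)r+O(r^2)$ at zero. Hence $\hat\kappa(q)=-E'(0)/(q+1)+O(1)$ as $q\downarrow-1$. So $\hat\kappa_A(q_0)$ and $\hat\kappa_B(q_0)$ have opposite signs for some $q_0>-1$, and the transform of $\kappa_A+\beta\kappa_B$ vanishes at $q_0$ for some $\beta>0$. This combination is not identically zero, since both kernels are positive for large $r$, where the term in $Q(r/2)$ dominates.

As in (ii), place scaled copies of the two labeled constellations far apart, and prefix each label with the index of its copy. A multiple of the BER then approximates any positive combination of rescalings of $E_A+\beta E_B$. Lemma 2 completes the proof. Q.E.D.

**Proof of Theorem 5(a):** Let $\mu$ be the standard Gaussian measure and $K=\Omega_i-\mathbf s_i$. We use three published results.

- For symmetric convex $K$, $\ln\mu(e^tK)$ is concave in $t$ [9].
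- For convex $K$, $\Phi^{-1}(\mu(rK))$ is concave in $r>0$. This is Ehrhard's inequality [10] applied to dilates of $K$.
- Enlarging a set by Euclidean distance $s$ increases $\Phi^{-1}\circ\mu$ by at least $s$ [11].

Put

$$F(t)=\mu(e^tK),\qquad u=F'/F,\qquad v=-u',\qquad w=\frac{v}{u^2+2u}.$$

The function $F$ increases from 0 to 1. By [9], $v\ge0$, and hence $u>0$. Let $X$ be a standard Gaussian vector conditioned on $e^tK$. Differentiating

$$F(t)=(2\pi)^{-n/2}\int_K\exp\big(nt-e^{2t}|\mathbf x|^2/2\big)\,d\mathbf x \tag{5}$$

gives $u=n-\mathbb E|X|^2$ and $v=2\mathbb E|X|^2-\operatorname{Var}|X|^2\le2n$. We must count the zeros of

$$G=\mathcal DP_{ci}=F''+2F'=F\,(u^2+2u)(1-w).$$

Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

(i) *The zeros lie in a set of length less than 4.* Let $g(r)=\Phi^{-1}(\mu(rK))$. If $g>0$, every half-space containing $rK$ has offset at least $g$, so $rK$ contains the ball of radius $g$. Thus $(1+s)rK$ contains the $sg$-enlargement of $rK$, and [11] gives $rg'\ge g$. Together with $g''\le0$, this yields

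$$G=\varphi(g)\big[r^2g''+rg'(3-g\cdot rg')\big]<0\quad\text{when }g\ge2.$$

Define $t_1$ by $F(t_1)=\Phi(2)$. All zeros satisfy $t<t_1$, and in this range $u\ge u(t_1)\ge2\varphi(2)>1/10$. Since $w$ is the derivative of $\frac12\ln(1+2/u)$,

$$\int_{-\infty}^{t_1}w\,dt\le\tfrac12\ln21. \tag{6}$$

As $w\ge0$, the open set $U=\{t<t_1:w>1/2\}$ has length less than 4. It contains every zero of $G$.

Fix a component $(a,a+\ell)$ of $U$ that contains a zero. It suffices to show that it contains at most $Cn\ell$ zeros. From $w(a)=1/2$ we get

$$G(a)\ge F(a)/10,\qquad u(a)\le2\sqrt n. \tag{7}$$

(ii) *A complex bound.* By (5), $F$ is holomorphic for $|\operatorname{Im}t|<\pi/4$. For real $t$ and $|s|<\pi/4$,

$$|F(t+is)|\le(\cos2s)^{-n/2}F\big(t+\tfrac12\ln\cos2s\big)\le(\cos 2s)^{-n/2}F(t).$$

For $t\ge a-1/n$, (7) and $0\le v\le2n$ give $u(t)\le4\sqrt n$. Concavity of $\ln F$ then implies, for these $t$,

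$$|F(t+z)|\le F(t)\exp\big(4\sqrt n\,|z|+2n|z|^2\big),\qquad|\operatorname{Im}z|\le\tfrac14. \tag{8}$$

(iii) *The component has length at least $c/n$.* Cauchy's estimates on discs of radius $1/(4\sqrt n)$ give $|F^{(k)}|\le Cn^{k/2}F$ for $k\le4$ and $t\ge a-1/n$. Hence $|v''|=|(\ln F)^{(4)}|\le Cn^2$ there. Taylor's formula and $v(t\pm1/n)\ge0$ now give $|v'(t)|\le n(v(t)+C)$ for $t\ge a$.

Between $a$ and the first zero we have $w\le1$ and $1/10\le u\le2\sqrt n$, so

$$|w'|=\left|\frac{v'}{u^2+2u}+(2u+2)w^2\right|\le Cn.$$

Since $w$ rises from $1/2$ to $1$ on this interval, $\ell\ge c/n$.

(iv) *Counting.* We use Jensen's inequality for zeros: if $f$ is holomorphic and $|f|\le B$ on $|z|<R$, and $f(0)\ne0$, then $f$ has at most $\ln(B/|f(0)|)/\ln(R/\rho)$ zeros in $|z|\le\rho<R$.

Let $\Pi=\{|\operatorname{Re}z|<2,\ |\operatorname{Im}z|<1/40\}$. From (8), $\ell<4$ and Cauchy's estimates with radius $\ell/40$,

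$$|G(a+\ell z)|\le C\ell^{-2}e^{Cn\ell}F(a),\qquad z\in\Pi.$$

A fixed conformal map of $\Pi$ onto the unit disc that fixes 0 sends $[0,1]$ into a smaller disc. By (7) and (iii), the component therefore contains at most $C(n\ell+\ln2n)$ zeros. This is at most $Cn\ell$ if $\ell\ge n^{-3/4}$ or $n\le8^8$.

In the remaining case, take $R=1/(8\sqrt n)$ and $\rho=\ell$, so that $R/\rho\ge n^{1/8}$. By (8) and Cauchy's estimates, $|G(a+z)|\le CnF(a)$ for $|z|<R$. The number of zeros is at most $8\ln(Cn)/\ln n\le C$, which is again at most $Cn\ell$ by (iii).

Summing over the components of $U$ gives the bound. Q.E.D.

**Proof of Theorem 5(b):** For every symmetric region, $G$ is negative for large $t$ and, by (6), positive somewhere. So there is always an inflection point, and it suffices to treat large $n$. We build a region whose error rate is almost affine in $\nu$ on an interval, and add a small oscillation.

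Let $m=n-1$, let $\chi$ be the length of a standard Gaussian vector in $\mathbb R^m$ divided by $\sqrt m$, and let $\beta_j=\mathbb E\chi^{2j+1}$. Then $\beta_j\ge1$ for $j\ge1$, and Hölder's inequality gives $\beta_0\ge(1+2/m)^{-1/2}>1/2$.

Let $W(\nu)=\sum_j\tau_j\nu^j$ be the Chebyshev polynomial of degree $k\ge1$ evaluated at $20\nu-11$. It takes the values $\pm1$ alternately at $k+1$ points of $[0.5,0.6]$. The three-term recurrence gives $\sum_j|\tau_j|\le63^k$. Put

$$p(\rho)=\rho-\rho^3+\delta\sum_{j=0}^k\frac{\tau_j}{\beta_j}\rho^{2j+1},\qquad\delta=\frac{600^{-k}}{40}.$$

By construction,

$$\nu^{-1/2}\,\mathbb E\,p(\sqrt\nu\chi)=\beta_0-\beta_1\nu+\delta W(\nu). \tag{9}$$

On $[0,1]$, the last term of $p$ and its first two derivatives are bounded by $2\delta(2k+1)^263^k\le1/20$. So $p$ is positive, decreasing and concave on $[0.6,0.9]$. Let $f=p(0.6)$ on $[0,0.6]$, $f=p$ on $[0.6,0.9]$, and $f=0$ beyond $0.9$. Then

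$$K=\big\{(x,\mathbf x')\in\mathbb R\times\mathbb R^m:\ |\mathbf x'|\le0.9\sqrt m,\ \ |x|\le\varepsilon f(|\mathbf x'|/\sqrt m)\big\}$$

is a symmetric convex body. As $\varepsilon\to0$,

$$\frac{\Pr[\boldsymbol\xi\in K]}{2\varphi(0)\varepsilon}\to H(\nu)=\nu^{-1/2}\,\mathbb Ef(\sqrt\nu\chi).$$

For $\nu\in[0.5,0.6]$, the functions $f$ and $p$ agree at $\sqrt\nu\chi$ unless $|\chi-1|>0.15$. By the Chernoff bound, this event has probability at most $2e^{-c_0m}$ for an absolute $c_0>0$. Also, $|f(\rho)-p(\rho)|\le C(1+\rho^{2k+1})$, and

$$\mathbb E\chi^{4k+2}=\prod_{l=0}^{2k}(1+2l/m)\le2^{2k+1}\quad\text{if }4k\le m.$$

By the Cauchy–Schwarz inequality, $H$ differs from (9) by at most $C2^ke^{-c_0m/2}$. This is less than $\delta$ when $k=\lfloor c_1m\rfloor$, for a small absolute $c_1>0$ and large $m$.

Thus $H(\nu)-\beta_0+\beta_1\nu$ alternates in sign at $k+1$ points. Fix a small $\varepsilon$, approximate $K$ closely by a symmetric polytope, and realize the polytope by (1). Its probability of correct decision, minus an affine function of $\nu$, still alternates in sign at these points. Applying the mean value theorem twice shows that the second derivative changes sign at least $k-2\ge cn$ times. Q.E.D.
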